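# The weakest neuron and the storage capacity of neural network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected network of $N$ Ising spins, with asymmetric spherical couplings and adjustable thresholds, is required to store random patterns of magnetisation $m$ with stability $\kappa$. Gardner's calculation gives the number which can be stored as $\alpha_cN$ to leading order. Here the limiting distribution of this number is obtained for every fixed $|m|<1$ and $\kappa>0$, and also for $m=\kappa=0$. The first correction is $-\sigma(2N\ln N)^{1/2}$, with $\sigma$ given explicitly. The fluctuations are of order $(N/\ln N)^{1/2}$ and follow a Gumbel law. At saturation, the number of sites which fail has a Poisson limit. The proof treats the $\pm1$ patterns directly and does not use replicas.

## 1. Introduction

The optimal capacity of a threshold network is well understood to leading order. For unbiased patterns and zero stability it is $2N$ (Cover 1965, Venkatesh 1986), and Gardner (1988) found its dependence on stability and magnetisation by the replica method. Rigorous treatments of her calculation were given by Shcherbina and Tirozzi (2003), Talagrand (2011) and Stojnic (2013), and universality of the optimal stability was studied by Montanari *et al* (2023). The free energy for general bounded continuous potentials, and a sharp threshold at $\kappa=-1$, have recently been obtained (OpenAI 2026a, b).

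Finer results concern a single site. At zero stability they follow from Cover's counting formula (see also Füredi 1986) or, for Gaussian inputs, from conic geometry (Goldstein *et al* 2017). A network, however, saturates when the first of its $N$ sites fails. To locate this point one needs tail probabilities of order $1/N$ at each site, together with the dependence between sites which share the same patterns. To our knowledge this problem has not been solved before.

Let $\xi_i^\mu$, for $i\le N$ and $\mu=1,2,\dots$, be independent and equal to $\pm1$ with probabilities $\pi_\pm=(1\pm m)/2$. Site $i$ stores the first $p$ patterns if there are couplings $J_{ij}$ and a threshold $T_i$ with

$$\xi_i^\mu\Big(N^{-1/2}\sum_{j\ne i}J_{ij}\xi_j^\mu-T_i\Big)>\kappa\quad(\mu\le p),\qquad \sum_{j\ne i}J_{ij}^2=N. \tag{1}$$

Otherwise it fails. The capacity $p_c$ is the largest $p$ for which no site fails.

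For a standard Gaussian variable $Z$, write $H(x)=\mathrm P(Z>x)$, $I_0(z)=H(-z)$ and $I_j(z)=\mathrm E(z-Z)_+^j$. Let $z_\pm$ be the unique solution of

$$z_++z_-=\omega:=2\kappa(1-m^2)^{-1/2},\qquad \pi_+I_1(z_+)=\pi_-I_1(z_-), \tag{2}$$

and put

$$\alpha_c^{-1}=\sum_\pm\pi_\pm I_2(z_\pm),\qquad \sigma^2=\alpha_c^3\sum_\pm\pi_\pm I_4(z_\pm)-2\alpha_c^2-\alpha_c. \tag{3}$$

This $\alpha_c$ is the one in equations (37) and (38) of Gardner (1988).

**Theorem.** *Fix $|m|<1$ and $\kappa>0$, or let $m=\kappa=0$. Then $\sigma^2>0$. For fixed $k$ and $x_0$, and uniformly over integers $p=\alpha_cN-x\sigma\sqrt N$ with $|x|\le x_0\sqrt{\ln N}$,*

$$\mathrm P(\text{sites }1,\dots,k\text{ all fail})=(1+o(1))H(x)^k \tag{4}$$

*as $N\to\infty$. If $NH(x)\to\nu\in(0,\infty)$, the number of failing sites tends in distribution to a Poisson variable of mean $\nu$. Furthermore,*

$$p_c=\alpha_cN-\sigma\sqrt{2N\ln N}+\sigma\Big(\frac N{2\ln N}\Big)^{1/2}\Big(\tfrac12\ln(4\pi\ln N)-G_N\Big), \tag{5}$$

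*where $\mathrm P(G_N\le s)\to\exp(-e^{-s})$. For $m=0$ the same statements hold when all thresholds are fixed at zero.*

For example, $m=\kappa=0$ gives $\sigma^2=2$, so that $p_c=2N-2\sqrt{N\ln N}+\cdots$.

In § 2 the problem at one site is embedded in a family of convex problems with Gaussian random fields. The mean of the optimal value is needed to an accuracy finer than its fluctuations. It is calculated in § 3 by an adaptive interpolation of the kind introduced by Barbier and Macris (2019), in Hamilton–Jacobi form (see Mourrat 2021), together with Lindeberg's replacement method (see Chatterjee 2006). The hard constraints are dealt with by an exact change of variables in the fields. In § 4 the cavity method (Mézard 1989, El Karoui 2018) gives the effect of one pattern, and this allows the fields to be removed in § 5. The theorem is proved for $\kappa>0$ in § 6, using a martingale estimate from the appendix, and for $m=\kappa=0$ in § 7.

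## 2. Formulation of the problem at a single site

Assume $\kappa>0$ until § 7. Let $y_\mu$ be the bits at the chosen site, and let $x^\mu\in\mathbb R^n$ have components $(\xi_j^\mu-m)/(1-m^2)^{1/2}$ at $n=N-O(1)$ other sites. In §§ 2–5 the $y_\mu$ are fixed. They divide the patterns into two classes of sizes $n\alpha_\pm$, and we assume

$$\alpha_\pm=\alpha_c\pi_\pm+O(n^{-1/3}). \tag{6}$$

Positive constants $c$ and $C$ may change from line to line. For deterministic $Y$, the notation $X\prec Y$ means that $(\mathrm E|X|^j)^{1/j}=O(n^\varepsilon Y)$ for all $j$ and $\varepsilon>0$, uniformly in indices and parameters. We write $X\approx X'$ if $X-X'\prec n^{-c}$. An event is *overwhelming* if its complement has probability smaller than every power of $1/n$. All variables estimated in this way have moment norms bounded by a fixed power of $n$, so it suffices to bound them on overwhelming events.

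Let $M$ have rows $M_\mu=(t/n)^{1/2}y_\mu x^\mu$. Let $g\in\mathbb R^p$ and $h\in\mathbb R^n$ have independent centred Gaussian components of variances $A$ and $B$ respectively. For $0\le t\le1$, $\beta\ge0$ and $\gamma\ge1$, define

$$F=\min\Big\{\frac{|M^{\mathsf T}\lambda+h|^2}{2\gamma}+g\cdot\lambda+\frac\beta2|\lambda|^2:\ \lambda_\mu\ge0,\ \sum_{y_\mu=\pm1}\lambda_\mu=n\ell_\pm\Big\}. \tag{7}$$

The $\ell_\pm$ lie in a small fixed neighbourhood of 1. The *physical point* is $t=\gamma=1$, $\beta=A=B=0$. There, with $\ell_\pm=1$, $2F/n$ is the squared distance between the convex hulls of the two classes. A site with these inputs therefore fails exactly when

$$F\le n\omega^2/2. \tag{8}$$

With multipliers $T_\pm$, the conditions for a minimum are

$$\gamma w=M^{\mathsf T}\lambda+h,\qquad r_\mu:=M_\mu\cdot w+g_\mu+\beta\lambda_\mu-T_{y_\mu}\ge0,\qquad\lambda_\mu r_\mu=0. \tag{9}$$

The quantities $w$ and $T_\pm$ are unique. If $\lambda$ is not, we take the lexicographically first minimiser, which is a vertex of the set of minimisers. Its support is called $S$.

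The solutions for two choices of the fields satisfy $\Delta\lambda\cdot\Delta r\le0$, that is,

$$\gamma|\Delta w|^2+\beta|\Delta\lambda|^2\le\Delta h\cdot\Delta w-\Delta g\cdot\Delta\lambda. \tag{10}$$

For $\beta>0$ we have $\nabla_gF=\lambda$ and $\nabla_hF=w$. By (10), the blocks of the Hessian obey, almost everywhere,

$$\|F_{gg}\|\le\beta^{-1},\qquad\|F_{gh}\|\le\beta^{-1/2},\qquad\|F_{hh}\|\le1. \tag{11}$$

A superscript $(\mu)$ will indicate that row $\mu$ is deleted. Put $d_\mu=T^{(\mu)}_{y_\mu}-M_\mu\cdot w^{(\mu)}-g_\mu$. The reduced solution solves the full problem with $g_\mu$ increased by $(d_\mu)_+$. Hence (9) and (10) give

$$\gamma|w-w^{(\mu)}|^2+\beta\lambda_\mu^2\le\lambda_\mu(d_\mu)_+,\qquad r_\mu=(-d_\mu)_+,\qquad\{d_\mu>0\}\subset S\subset\{d_\mu\ge0\}. \tag{12}$$

In the same way, if $[j]$ indicates deletion of column $j$ and $b_j=\sum_\mu M_{\mu j}\lambda_\mu^{[j]}+h_j$, then

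$$|w_j|\le|b_j|,\qquad0\le F-F^{[j]}\le b_j^2/2. \tag{13}$$

We use the standard bound $\|M\|\prec1$. Comparing $\lambda$ with the admissible vector that is constant on each class, and bounding the linear terms by $Cn(\|g\|_\infty+\|Mh\|_\infty)$, gives

$$\gamma^{-1}|M^{\mathsf T}\lambda|^2+\beta|\lambda|^2\prec n\big(1+\beta+\sqrt{A+B}\big). \tag{14}$$

The limit of $u=\mathrm EF/n$ will be a function $v$ of the form suggested by Gordon's (1988) inequality. Let $\phi(\rho)$ be the stationary value, in $a>0$ and $\zeta_\pm$, of

$$\frac{\rho^2}{2a}+\sum_\pm\Big(\frac a2\alpha_\pm I_2(\zeta_\pm)-\ell_\pm\zeta_\pm\Big).$$

Since $I_2(z)=I_0(z)+zI_1(z)$, the stationary point satisfies

$$a\alpha_\pm I_1=\ell_\pm,\qquad\rho^2=a^2\sum\alpha_\pm I_2,\qquad\phi=a\sum\alpha_\pm I_0,\qquad\phi'=\rho/a,$$

where the $I_j$ are evaluated at $\zeta_\pm$. One finds $\mathrm d\rho^2/\mathrm da=2a\sum\alpha_\pm(I_2-I_1^2/I_0)>0$. As $a$ increases, $\rho$ runs from $\rho_0=(\sum\ell_\pm^2/\alpha_\pm)^{1/2}$ to infinity and the $\zeta_\pm$ decrease. Thus $\phi$ is smooth on $(\rho_0,\infty)$, with $\phi''<0$ and $\phi'(\rho_0+)=\infty$. Define

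$$v=\min_{\rho\ge\rho_0}\max_{s\ge0}\Big\{s\sqrt{t\rho^2+B}-\phi(\rho)\sqrt{ts^2+A}+\tfrac12\beta\rho^2-\tfrac12\gamma s^2\Big\}. \tag{15}$$

The expression is convex in $\rho$ and concave in $s$. For $\beta,A,B>0$ its saddle point is interior and non-degenerate. So $v$ is smooth and, with subscripts for derivatives,

$$v_t=s^2v_A+\rho^2v_B=-2v_\gamma v_A+2v_\beta v_B. \tag{16}$$

At the physical point, with $\alpha_\pm=\alpha_c\pi_\pm$ and $\ell_\pm=1$, equations (2) and (3) give the saddle point $\zeta_\pm=z_\pm$, $s=\omega$, $\rho=a=\omega/\chi$, where

$$\chi:=1-\alpha_c\sum\pi_\pm I_0(z_\pm)=\omega\alpha_c\pi_+I_1(z_+)>0. \tag{17}$$

This saddle point is also non-degenerate, so $v$ is smooth near it. Its value and derivatives there are

$$v=\frac{\omega^2}2,\qquad\frac{\partial v}{\partial\ell_\pm}=\omega z_\pm,\qquad\frac{\partial v}{\partial\alpha_\pm}=-\frac{\omega^2}{2\chi}I_2(z_\pm),\qquad v_B=\frac\chi2. \tag{18}$$

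## 3. Calculation of the mean in the presence of random fields

In this section it will be shown that, for a sufficiently small fixed $\delta>0$,

$$|u-v|\le n^{-2/3}\qquad\text{if}\quad n^{-3\delta}\le\beta,A,B\le1,\quad1\le\gamma\le2. \tag{19}$$

Let $\beta,A,B>0$, and let a bar denote the average over $g$ and $h$ only. For a matrix $X$, consider the map $\Theta(g,h)=(g-Xw,\ h-X^{\mathsf T}\lambda)$. By (9), the problem with matrix $M+X$ and fields $\Theta(g,h)$ has the same solution as the original one. For small $X$, (11) makes $\Theta$ a bi-Lipschitz bijection. Hence, for any polynomial $O$ in $(\lambda,w)$,

$$\bar O(M+X)=\overline{O\,R(X)}, \tag{20}$$

where $O$ on the right is evaluated at $M$, and

$$R(X)=\det(\mathrm D\Theta)\exp\Big(\frac{2g\cdot Xw-|Xw|^2}{2A}+\frac{2h\cdot X^{\mathsf T}\lambda-|X^{\mathsf T}\lambda|^2}{2B}\Big).$$

Although the solution is only piecewise smooth, $\bar O$ is therefore smooth in $M$. Each derivative of $R$ at $X=0$ is a polynomial in $1/A$, $1/B$ and those entries of $\lambda$, $w$, $g$, $h$ and the Hessian of $F$ which belong to the rows and columns concerned.

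Write $\partial_e$ for the derivative in the entry $e=(\mu,j)$. When only this entry varies, $\Theta$ moves only $g_\mu$ and $h_j$, so the derivatives of $R$ have mean zero over these two variables. Gaussian integration by parts and the Gaussian Poincaré inequality then give

$$\partial_e\bar O=\overline{w_jO_{g_\mu}+\lambda_\mu O_{h_j}},\qquad(\partial_e^2\bar O)^2\le\overline{(\partial_e^2R)^2}\ \ \overline{AO_{g_\mu}^2+BO_{h_j}^2}. \tag{21}$$

An entry of $M$ is called *frozen* if it is replaced by a constant of size $O(n^{-1/2})$. Apply the Poincaré inequality to the fields, and the Efron–Stein inequality with Taylor's formula to $\bar O$. This yields

$$\operatorname{Var}O\le C\,\mathrm E\Big[\Big(A+\frac{|w|^2}n\Big)|\nabla_gO|^2+\Big(B+\frac{|\lambda|^2}n\Big)|\nabla_hO|^2\Big]+C\sup\mathrm E(\partial_e^2\bar O)^2. \tag{22}$$

Here and below the supremum is over $e$ and over frozen values of $M_e$.

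Since $\partial_eF=\lambda_\mu w_j$, equation (21) gives

$$\sum_e\partial_e^2\bar F=\overline{|w|^2\operatorname{tr}F_{gg}+|\lambda|^2\operatorname{tr}F_{hh}+2\lambda\cdot F_{gh}w}.$$

Also $2nu_A=\mathrm E\operatorname{tr}F_{gg}$, $2nu_B=\mathrm E\operatorname{tr}F_{hh}$, $2nu_\beta=\mathrm E|\lambda|^2$ and $2nu_\gamma=-\mathrm E|w|^2$. The amount by which $u$ violates (16), namely $\mathcal E=u_t+2u_\gamma u_A-2u_\beta u_B$, is therefore given by

$$n\mathcal E=\mathcal R+\frac1{2n}\Big[\operatorname{Cov}(|w|^2,\operatorname{tr}F_{gg})+\operatorname{Cov}(|\lambda|^2,\operatorname{tr}F_{hh})+2\mathrm E\,\lambda\cdot F_{gh}w\Big], \tag{23}$$

with $\mathcal R=\sum_e\mathrm E\,(M_e\partial_e\bar F/2t-\partial_e^2\bar F/2n)$. Expansion about $M_e=0$ gives the two bounds

$$|\mathcal R|\le C\sqrt n\,\sup\mathrm E|\partial_e^3\bar F|, \tag{24a}$$

$$|\mathcal R|\le C\sqrt n\,\max_e\big|\mathrm E\,\partial_e^3\bar F|_{M_e=0}\big|+C\sup\mathrm E|\partial_e^4\bar F|. \tag{24b}$$

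Suppose now that $\beta,\gamma,A,B$ lie in $[L^{-1},L]$, where $L$ is a positive power of $n$. The exponents in $L^C$ below do not depend on this power. By (14), $|\lambda|,|w|\prec\sqrt nL^C$. Summing $\lambda_\mu r_\mu=0$ over a class gives $T_\pm\prec L^C$. The same holds for the reduced problems, whose solutions are independent of the deleted row or column. Hoeffding's inequality, (12) and (13) then give $\lambda_\mu,w_j\prec L^C$.

By (20), every derivative of $\bar F$ of order one to six is $\prec L^C$. This remains true if up to two entries are frozen and the signs of any others are reversed.

The first term of (24b) comes from the third moment of the biased bits. It is controlled by a symmetry. The function $\bar F$ is unchanged when column $j$ changes sign, so $\partial_e^3\bar F|_{M_e=0}$ is odd in the remaining entries of that column. Reverse these entries one at a time. Each reversal preserves two moments, and so changes the expectation by $O(n^{-3/2}L^C)$. At the end the expectation has changed sign. It is therefore $O(n^{-1/2}L^C)$, and $\mathcal R\prec L^C$.

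By (21) and (22), $|w|^2$ and $|\lambda|^2$ have variances $\prec nL^C$. So do $g\cdot\lambda$ and $h\cdot w$. For these the substitution $\Theta$ adds $-\lambda\cdot Xw$ to $O$ in (20), which adds at most $nL^C$ to (22). Integration by parts gives

$$\operatorname{Cov}(|w|^2,\operatorname{tr}F_{gg})=A^{-1}\operatorname{Cov}(|w|^2,g\cdot\lambda)-2\mathrm E\,\lambda\cdot F_{gh}w,$$

and similarly for the other covariance. Together with (11), this proves

$$n\mathcal E\prec L^C. \tag{25}$$

At $t=0$ the problem separates:

$$F=\frac{|h|^2}{2\gamma}+\sum_\pm\max_T\Big(n\ell_\pm T-\sum_{y_\mu=\pm1}\frac{(T-g_\mu)_+^2}{2\beta}\Big).$$

If each $T$ is replaced by the maximiser $T^*$ of the expected bracket, the mean is exactly $nv$. At $T^*$ the derivative of the bracket is a centred sum of independent terms, and so is $\prec\sqrt nL^C$. Between $T^*$ and the true maximiser, on an overwhelming event, the sum $\sum(T-g_\mu)_+/\beta$ exceeds $n\ell_\pm/2$ while each of its terms is at most $L^C$. At least $nL^{-C}$ terms are then non-zero, so the second derivative is below $-nL^{-C}$. The maximisation gains at most $L^C$, and $n|u-v|\prec L^C$ at $t=0$.

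Now let the parameters evolve with $1-t$ according to

$$\dot A=-2u_\gamma,\qquad\dot B=2u_\beta,\qquad\dot\beta=2v_B,\qquad\dot\gamma=-2v_A. \tag{26}$$

The velocities are continuous and non-negative, so Peano's theorem provides a path on which no parameter other than $t$ decreases. Substitution of (16) shows that along it

$$\frac{\mathrm d(u-v)}{\mathrm d(1-t)}=-\mathcal E. \tag{27}$$

The saddle-point equations of (15) give $\gamma s\le(t\rho^2+B)^{1/2}$ and $\beta a\le(ts^2+A)^{1/2}$. Hence $\dot\beta\le1$ and $\dot\gamma\le C/\beta$. By (14),

$$\dot B\prec(1+\sqrt{A+B})/\beta,\qquad\dot A\prec1+\sqrt{A+B}+B.$$

A path starting in the region (19) therefore reaches $t=0$ with $L=n^{O(\delta)}$ throughout. Equations (25) and (27) give $|u-v|\le n^{-1+O(\delta)}$, which proves (19).

## 4. The effect of a single pattern

Throughout this section

$$0\le1-t,\ \beta,\ \gamma-1,\ A,\ B\le n^{-\delta}. \tag{28}$$

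Two standard facts about matrices with independent bounded entries are needed.

First, for a small constant $\varepsilon_0$, it is overwhelming that $|b|/2\le|M^{\mathsf T}b|\le2|b|$ for every $b$ with at most $\varepsilon_0n$ non-zero components (Baraniuk *et al* 2008). Cutting $\lambda$ into blocks of this size, in decreasing order of its components, gives $|\lambda|\le C(|M^{\mathsf T}\lambda|+\|\lambda\|_1/\sqrt n)$.

Second, if $P_U$ is the projection on a fixed subspace $U$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives

$$\mathrm P\big(\big||P_UM_\mu|^2-t\dim U/n\big|>\varepsilon\big)\le2e^{-cn\varepsilon^2},\qquad0<\varepsilon<1. \tag{29}$$

The first fact, (14) and (13) give

$$|\lambda|,|w|\prec\sqrt n,\qquad w_j\prec1,\qquad F-F^{[j]}\prec1. \tag{30}$$

Let $F_0$ and $w_0$ refer to the physical point. Burkholder's inequality for the martingale which reveals the columns gives $F_0-\mathrm EF_0\prec\sqrt n$. By (30), the objective in (7) differs from that at the physical point by $\prec n^{1-\delta/2}$ at either minimiser. Comparison with a point which satisfies both (19) and (28) shows that $F/n\approx v$ throughout (28).

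The function $F$ is convex in $\ell_\pm$ with subgradient $nT_\pm$. Difference quotients, with a step equal to a small negative power of $n$, therefore determine $T_\pm$. Setting $\ell_\pm=1$ from now on, we obtain from (18)

$$T_\pm\approx\omega z_\pm,\qquad|w_0|^2/n\approx\omega^2,\qquad|w-w_0|^2/n\approx0. \tag{31}$$

The last statement holds because, at $t=1$, every admissible $\lambda$ satisfies $|M^{\mathsf T}\lambda-w_0|^2\le|M^{\mathsf T}\lambda|^2-2F_0$.

The same argument proves (31), with the same $w_0$, after deletion of any fixed set of at most $\sqrt n$ rows. Freezing one entry changes $F$ by $\prec\sqrt n$ and $M$ by $O(n^{-1/2})$ in norm. The estimates (30)–(35) are therefore unaffected by it.

Define the cavity fields $\eta_\mu=x^\mu\cdot w^{(\mu)}/(\omega\sqrt n)$, so that $d_\mu\approx\omega(z_{y_\mu}-y_\mu\eta_\mu)$. Their empirical distribution will be needed for two problems at once. The two may have different labels and may share any set of input vectors. If problem $a$ does not contain $x^\mu$, then $\eta^a_\mu$ is formed from $w^a$ itself.

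Put $Q=w^1\cdot w^2/(|w^1||w^2|)$, and let $(Z,Z_Q)$ be a standard Gaussian pair of correlation $Q$. For any deterministic set $\mathcal M$ of $O(n)$ inputs,

$$\frac1n\sum_{\mu\in\mathcal M}\big[\psi(\eta^1_\mu,\eta^2_\mu)-\mathrm E_Z\psi(Z,Z_Q)\big]\approx0. \tag{32}$$

Here $\psi$ is either locally Lipschitz with a gradient of polynomial growth, or the indicator of a half-line in one variable.

To prove (32), divide $\mathcal M$ into $O(\sqrt n)$ blocks of size at most $\sqrt n$. In $\eta_\mu$, replace $w^{(\mu)}$ by the solution with the whole block deleted. Both vectors are independent of $x^\mu$, so (31) and Hoeffding's inequality show that the change is $\approx0$. Given the rows outside the block, the new fields are independent. By (30) and Lindeberg's method, their law is Gaussian up to an error $n^{-c}$ on these test functions. By (31), their variances are $\approx1$ and their correlation is $\approx Q$. The moment bounds for independent sums now prove (32). Half-lines are treated by Lipschitz approximation from both sides.

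Equations (12), (17) and (32) imply that, for any fixed $c'>0$,

$$|S|/n\approx1-\chi,\qquad\#\{\nu:r_\nu\le n^{-c'}\}/n\approx1-\chi. \tag{33}$$

Fix $\mu$, and write $S'=S^{(\mu)}$ and $\Delta w=w-w^{(\mu)}$. Take $c'$ small compared with the exponent in (31). If $\nu\in S\setminus\{\mu\}$ and $r_\nu^{(\mu)}>n^{-c'}$, then (9) gives $|M_\nu\cdot\Delta w|\ge n^{-c'}/2$ on an overwhelming event. By (31), there are at most $n^{1-c}$ such $\nu$. Applying (33) to both problems shows that $|S\triangle S'|\le n^{1-c}$.

The set $S'$ is independent of row $\mu$, and at most $\exp(Cn^{1-c}\ln n)$ sets lie this close to it. Thus (29), with $\varepsilon=n^{-c/3}$, applies simultaneously to the subspaces built from the other rows and any one of these sets. In particular, let $U$ be the span of the $M_\nu$ with $\nu\in(S\cup S')\setminus\{\mu\}$. Then it is overwhelming that

$$|P_{U^\perp}M_\mu|^2\ge\chi-n^{-c},\qquad\gamma P_{U^\perp}\Delta w=\lambda_\mu P_{U^\perp}M_\mu. \tag{34}$$

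With (12), this gives $\lambda_\mu,|\Delta w|\le C(d_\mu)_+\prec1$.

Suppose that $\beta,A,B\ge n^{-2}$. For almost all fields, $S$ is locally constant. Let $V$ be the space of vectors supported on $S$ whose sum over each class is zero. Differentiation of (9) shows that $-F_{gg}$ vanishes on $V^\perp$ and is the inverse on $V$ of the quadratic form $\beta|b|^2+|M^{\mathsf T}b|^2/\gamma$. It also gives $\gamma F_{hh}=1+M^{\mathsf T}F_{gg}M/\gamma$. Therefore

$$|F_{g_\mu g_\mu}|\le\gamma|P_{U^\perp}M_\mu|^{-2},\qquad\gamma\operatorname{tr}F_{hh}=n-|S|+2-\beta\operatorname{tr}F_{gg}.$$

We have proved

$$\lambda_\mu\prec1,\qquad F_{g_\mu g_\mu}\prec1,\qquad n^{-1}\operatorname{tr}F_{hh}\approx\chi. \tag{35}$$

At the physical point more can be said. Let $U_0\subset U$ be spanned by the differences of rows in $S\cap S'$ which belong to the same class. Then $\Delta w\perp U_0$ by (9). Since $\lambda^{(\mu)}$ is a vertex, $\dim U_0\ge|S\cap S'|-2$. So $\dim U_0/n\approx\dim U/n\approx1-\chi$.

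By (29), the component of $M_\mu$ in $U\ominus U_0$ has norm $\approx0$, and (34) gives $M_\mu\cdot\Delta w\approx\chi\lambda_\mu$. On the other hand, $M_\mu\cdot\Delta w\approx(d_\mu)_+$ by (12) and (31). Finally, the conditions (9) for the two problems give

$$\tfrac12|\Delta w|^2\le F^{(\mu)}-F\le\lambda_\mu d_\mu-\tfrac12|\Delta w|^2,$$

and $|\Delta w|^2\ge(\chi-n^{-c})\lambda_\mu^2$ by (34). In terms of $f_y(\eta)=y(z_y-y\eta)_+$, these results read

$$y_\mu\lambda_\mu\approx\frac\omega\chi f_{y_\mu}(\eta_\mu),\qquad\frac{x^\mu\cdot w}{\omega\sqrt n}\approx\eta_\mu+f_{y_\mu}(\eta_\mu),\qquad F^{(\mu)}-F\approx\frac{\omega^2}{2\chi}f_{y_\mu}(\eta_\mu)^2. \tag{36}$$

## 5. Calculation of the mean at zero field

We now show that, at the physical point,

$$\mathrm EF=nv+O(n^{1/2-c}). \tag{37}$$

By (30), raising $\beta$, $A$ and $B$ to $n^{-2}$ changes $\mathrm EF$ by $\prec1$. Start the path (26) there and follow it until $1-t=n^{-2\delta}$. While (28) holds, all four velocities are $\prec1$. Those of $A$, $B$ and $\beta$ are bounded below by a positive constant, by (31), the inequality $|\lambda|^2\ge4n^2/p$, and (18) respectively. The path therefore stays in (28), and

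$$c\tau\le\beta,A,B\prec\tau,\qquad\tau:=1-t+n^{-2}.$$

By (10) and (35), the derivative with respect to a single $g_\mu$ or $h_j$ has norm $\prec1$ for the vector $w$, and $\prec\tau^{-1/2}$ for the vector $\lambda$. The derivatives of $\lambda_\mu w_j$ with respect to its own fields $g_\mu$ and $h_j$ are $\prec1$. Also $\partial_e^2R\prec\tau^{-1}$.

Equation (21) with $O=\lambda_\mu w_j$ now gives $\partial_e^3\bar F\prec\tau^{-1/2}$, so that $\mathcal R\prec(n/\tau)^{1/2}$ by (24a). Equations (11), (21) and (22) give

$$\operatorname{Var}|w|^2\prec n/\tau,\qquad\operatorname{Var}|\lambda|^2\prec n/\tau^2.$$

By (35), $\operatorname{tr}F_{gg}\prec n$ and $\operatorname{tr}F_{hh}-\chi n\prec n^{1-c}$. Substitution in (23) yields

$$n\mathcal E\prec n^{1/2}\tau^{-1/2}+n^{1/2-c}\tau^{-1}.$$

The integral of this bound along the path is $\prec n^{1/2-\delta}+n^{1/2-c}$. The end point lies in the region (19), so (27) proves (37).

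## 6. Joint fluctuations at different sites

Consider sites $a=1,\dots,k$, with labels $y_\mu^a=\xi_a^\mu$ and the $n=N-k$ remaining sites as common inputs. Let $F^a$ be the value (7) at the physical point.

Site $a$ has $k-1$ further inputs, which are independent of its own labels and of the common inputs. By (13) and (30), restoring them changes $F^a$ by $\prec1$. They can therefore be left out of the criterion (8), up to an error of this size.

It is overwhelming that, for every $\mu\le p$, each of the $2^k$ label combinations occurs among the first $\mu$ patterns a number of times within $n^{2/3}$ of its mean. Fix labels with this property, which implies (6).

Take two problems, belonging to the same site or to different sites, which share their first $\theta p$ inputs and have independent inputs thereafter. By (9),

$$w^1\cdot w^2=\sum_\mu y^1_\mu\lambda^1_\mu\,x^\mu\cdot w^2/\sqrt n,$$

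where the sum is over the inputs of the first problem. Insert (36) and use (32). Integration by parts gives $\alpha_c\mathrm E[f_y(Z)Z_Q]=-(1-\chi)Q$, where $y$ has distribution $\pi_\pm$. The result is $\chi Q\approx-(1-\chi)Q+\theta\Gamma(Q)$, or

$$Q\approx\theta\,\Gamma(Q),\qquad\Gamma(Q)=\alpha_c\mathrm E[f_y(Z)f_{y'}(Z_Q)]. \tag{38}$$

Here $y'=y$ for the same site, while $y'$ is independent of $y$ for different sites.

In both cases the Schwarz inequality gives $|\Gamma|\le1$ and

$$|\Gamma'(Q)|=\alpha_c\big|\mathrm E[f_y'(Z)f_{y'}'(Z_Q)]\big|\le1-\chi.$$

Thus $\theta\Gamma$ is a contraction of $[-1,1]$, and (38) determines $Q$. For different sites, (2) says that $\mathrm Ef_y(Z)=0$, so $\Gamma(0)=0$ and $Q\approx0$. For the same site, $\Gamma>0$ on $[0,1]$ and $\Gamma(1)=1$. Then $Q\approx Q(\theta)$, where the fixed point $Q(\theta)$ is Lipschitz and increases from 0 to 1.

Put $Y^a=(2\chi/\omega^2)(n\omega^2/2-F^a)$ and reveal the inputs $x^\mu$ in order. Since $F^{a,(\mu)}$ does not depend on $x^\mu$, equation (36) shows that the $\mu$th martingale increment of $Y^a$ is

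$$\approx\mathrm E\big[f_{y^a_\mu}(\eta_\mu^a)^2\mid x^1,\dots,x^\mu\big]-I_2(z_{y_\mu^a}). \tag{39}$$

In particular it is $\prec1$.

The product of two of these conditional expectations is an expectation over two independent continuations of the inputs. For these, (38) applies with $\theta=\mu/p$. Averaging over $x^\mu$ by the central limit estimate used for (32) gives the conditional covariance of the increments. It is $\approx0$ for different sites. For the same site it is

$$\approx\operatorname{Cov}\big(f_y(Z)^2,f_y(Z_{Q(\theta)})^2\big),\qquad y=y_\mu^a.$$

Let $K(Q)=\alpha_c\sum_y\pi_y\operatorname{Cov}(f_y(Z)^2,f_y(Z_Q)^2)$. Since $f_yf_y'=-f_y$, we have $K'=4\Gamma$. Summing over $\mu$, and using the equidistribution of the labels, shows that the predictable variance divided by $n$ is

$$\approx\int_0^1K(Q(\theta))\,\mathrm d\theta=K(1)-4\int_0^1\theta\,\Gamma(Q)\,\mathrm dQ=K(1)-2. \tag{40}$$

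The first integral is strictly positive.

The labels are now allowed to be random. By (37), (18) and (6), on the overwhelming event above,

$$\mathrm E[Y^a\mid\text{labels}]=\frac p{\alpha_c}-n+\sum_{\mu\le p}\big(I_2(z_{y_\mu^a})-\alpha_c^{-1}\big)+O(n^{1/2-c}).$$

The terms of this sum are bounded, centred and independent, for different sites as well as for different patterns. Their contribution to the variance combines with (40) to give

$$\alpha_c\operatorname{Var}I_2(z_y)+K(1)-2=\alpha_c\sum\pi_\pm I_4(z_\pm)-\alpha_c^{-1}-2=\sigma^2/\alpha_c^2.$$

Hence $\sigma^2>0$.

Reveal first the labels and then the inputs, setting the second group of increments to zero for exceptional labels. We have shown that

$$\frac{\alpha_cY^a}{\sigma\sqrt n}\approx W^a-x, \tag{41}$$

where $W\in\mathbb R^k$ is the final value of a martingale starting at zero. This martingale has $O(n)$ increments, each $\prec n^{-1/2}$, and its predictable covariance matrix is $\approx$ the identity. The appendix shows that

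$$\mathrm P(W^a\ge x'\text{ for all }a)=(1+o(1))H(x)^k\qquad\text{if }|x'-x|\le n^{-c}. \tag{42}$$

Since $H(x)^k$ exceeds a fixed power of $1/n$, the exceptional events are negligible. Equations (8), (41) and (42) prove (4).

If $NH(x)\to\nu$, then (4) and the symmetry between sites show that the $k$th factorial moment of the number of failing sites tends to $\nu^k$. This proves the Poisson limit. Now $p_c\ge p$ exactly when that number is zero. The choice

$$x=\sqrt{2\ln N}+\frac{s-\frac12\ln(4\pi\ln N)}{\sqrt{2\ln N}}+O(N^{-1/2})$$

has $\nu=e^{-s}$, and gives (5).

For $m=0$ and zero thresholds, a site stores the patterns when the convex hull of the $y_\mu x^\mu$ lies at distance greater than $\kappa$ from the origin. All rows then form one class, with the single constraint $\sum\lambda_\mu=n\ell$ in (7) and a single multiplier. Sums over classes have one term, and the saddle point of (15) is $\zeta=s=\kappa$. With $\omega=\kappa$, the proof is otherwise unchanged, as are $z_\pm=\kappa$, $f_y$ and the definition of $\chi$.

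## 7. Uncorrelated patterns with zero stability

For $m=\kappa=0$, equation (4) can be obtained by counting. Suppose that a site has $d=N-O(1)$ inputs, including a constant one if it has a threshold.

The number of label vectors which it can store is the number of regions cut out by $p$ hyperplanes. This is at most $2\sum_{j<d}\binom{p-1}j$ (Cover 1965). It also equals the number of sets of patterns which contain no broken circuit (Whitney 1932, Zaslavsky 1975), a broken circuit being a minimal linearly dependent set with its first element removed.

Let $\mathcal S\subset\{2,\dots,p\}$ have fewer than $d$ elements. If $\mathcal S\cup\{\mu\}$ is linearly independent for every $\mu$, then neither $\mathcal S$ nor $\mathcal S\cup\{1\}$ contains a broken circuit. A random $d\times d$ matrix of signs is singular with probability at most $e^{-cd}$ for large $d$ (Kahn *et al* 1995). Multiplying rows by signs shows that a constant column does not alter this probability. So each $\mathcal S$ qualifies except with probability $pe^{-cd}$.

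Given the inputs, the probability of failure therefore equals

$$q_d=2^{1-p}\sum_{j\ge d}\binom{p-1}j$$

up to a non-negative error of mean $O(e^{-cN})$. Stirling's formula gives $q_d=(1+o(1))H(x)$, with $\alpha_c=\sigma^2=2$.

Let $d$ now count the inputs common to $k$ sites. Given these inputs, the events that the sites fail using them alone are independent. This gives the upper bound $q_d^k+O(e^{-cN})$ in (4).

Next condition on everything except the labels of site $a$. The probability that all $k$ of these events occur, but that site $a$ is rescued by its $k-1$ further inputs, is then seen to be

$$q_d^{k-1}(q_d-q_{d+k-1})+O(e^{-cN})=o(q_d^k).$$

Subtracting this for each $a$ proves (4). The rest of the theorem follows as in § 6.

## 8. Conclusions

The capacity of Gardner's network has been determined down to the scale of its fluctuations. Although the sites share their patterns, any fixed number of them fail asymptotically independently, even at probabilities as small as a power of $1/N$. The network saturates at the first of $N$ such failures. This lowers its capacity by a term of order $(N\ln N)^{1/2}$ and makes its transition narrower than that of one site.

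The positivity of $\chi$ in (17) is the condition for local stability found in the appendix of Gardner (1988). Here it bounds the response to one pattern and makes (38) a contraction. It is lost at $\kappa=0$, where the argument of § 7 covers only unbiased patterns.

The case $\kappa=0$, $m\ne0$ is therefore not settled by this paper. Nor are biased patterns with prescribed thresholds, magnetisations which tend to 1 with $N$, or symmetric couplings.

## Appendix

Equation (42) is proved here by a multiplicative form of Lindeberg's argument for martingales (see Bolthausen 1982).

Truncate the increments at norm $n^{-2/5}$ and recentre them. The resulting changes in the martingale $W_j$ and in its predictable covariance $V_j$ are $\prec n^{-D}$ for every $D$. Let $\varepsilon=n^{-c'}$ with $c'$ sufficiently small, and stop the martingale before any step which would violate $V_j\le(1+\varepsilon)\mathbf 1$. It is overwhelming that no stopping occurs and that the final covariance is at least $(1-\varepsilon)\mathbf 1$.

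With $\Lambda=(\ln n)^3$ and $b=x\pm2/\ln n$, put

$$\psi(W)=\prod_{a=1}^k\big(1+e^{-\Lambda(W^a-b)}\big)^{-1}. \tag{A1}$$

The derivatives of order $i\le3$ are bounded by $C\Lambda^i\psi$. The same is true of every Gaussian convolution of $\psi$. In particular, a displacement $\Delta$ changes such a function by a factor of at most $e^{C\Lambda|\Delta|}$.

For an independent standard Gaussian vector $G$, define

$$\Psi_j=\mathrm E_G\,\psi\big(W_j+[(1+\varepsilon)\mathbf 1-V_j]^{1/2}G\big).$$

Passing from $\Psi_{j-1}$ to $\Psi_j$ replaces a Gaussian increment by a martingale increment with the same conditional mean and covariance. Taylor's formula gives

$$\mathrm E[\Psi_j\mid\text{past}]=\Psi_{j-1}\big(1+O(\Lambda^3n^{-6/5})\big). \tag{A2}$$

The product of these $O(n)$ factors tends to 1. At the last step the remaining Gaussian covariance is at most $2\varepsilon$ on an overwhelming event, and there $\Psi_j=(1+o(1))\psi(W)$. Hence

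$$\mathrm E\psi(W)=(1+o(1))\,\mathrm E\psi\big(\sqrt{1+\varepsilon}\,G\big)+O(n^{-D})$$

for every $D$.

The two choices of $b$ bound the indicator in (42) from above and below, up to $ke^{-(\ln n)^2}$. In turn, $\psi$ lies between two such indicators with thresholds $x+O(1/\ln n)$, up to the same error. For $|x|\le x_0\sqrt{\ln N}$, a shift of $O(1/\ln n)$ changes $H(x)$ by a factor $1+o(1)$. This proves (42).
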